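\documentclass[10pt]{article}

\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}
\usepackage[margin=1.2in]{geometry}
\usepackage{hyperref}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\Pcr}{\mathscr{P}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]

\begin{document}

\title{\bf\Large An elementary proof of the impossibility of estimating\\ the missing mass for feature models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a feature model, each observation is a finite random subset of a countable collection of features. The missing mass of a sample is the sum of the probabilities of the features that it does not display. Ayed, Battiston, Camerlenghi and Favaro used Bayesian nonparametric tools to prove that no estimator of this quantity is universally consistent under multiplicative loss. We give a proof that consists of one recursion and one union bound. It rests on the fact that an estimator takes only finitely many values on the samples of a given size that display only the first $k$ features. The conclusion is also stronger: for every estimator there is a single parameter under which, along a subsequence of sample sizes, the loss is at least $1$ with probability tending to $1$. The same argument covers species sampling models, higher order missing masses and randomized estimators.
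\end{abstract}

\section{Introduction}

Feature models describe data in which an individual may carry several attributes at once, such as the variants present in a genome (\citet{Ion09}). In the Bernoulli product model there are features $(F_j)_{j\geq1}$ with unknown probabilities $(p_j)_{j\geq1}$. The $i$-th observation $Y_i$ is the set of features displayed by individual $i$, and the events $\{F_j\in Y_i\}$, for $i,j\geq1$, are independent and have probabilities $p_j$. Let $X_{n,j}$ count the observations in $\mathbf{Y}_n=(Y_1,\ldots,Y_n)$ that display $F_j$. Given $\mathbf{Y}_n$, the expected number of new features in the next observation is the missing mass
\[
M_n=\sum_{j\geq1}p_j\ind{X_{n,j}=0}.
\]
Since $M_n$ vanishes as $n$ grows, an estimator $\hat T_n$ is judged by its multiplicative loss $|\hat T_n/M_n-1|$. The main theorem of \citet[Theorem 2.1]{Aye19} says that no estimator makes this loss tend to zero in probability for all summable $(p_j)_{j\geq1}$; see also \citet{Aye21}. Its proof builds a prior from a gamma completely random measure and applies the posterior representation of \citet{Jam17}. It then compares the posterior missing mass with an exponential random variable, and shows that the latter does not concentrate.

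The corresponding theorem for species sampling, where each individual has exactly one feature, is due to \citet{Mos19}. They choose a dithered geometric distribution by induction, coupling two candidates at each step. \citet{Aye18} gave a shorter proof, based on the conjugacy of the Dirichlet process and an anti-concentration bound for the Beta distribution. \citet[Theorem 2]{Fav23} developed the Dirichlet process argument to reach higher order missing masses, every loss threshold below $1$, and failure probabilities arbitrarily close to $1$. If the distribution is allowed to depend on $n$, a lower bound is easy, because a sample that misses a very rare species cannot reveal how rare it is. This remark of Mossel and Ohannessian is discussed in \citet[Section 3]{Fav23}. The work in all the proofs above lies in obtaining one parameter that is bad for infinitely many $n$.

We show that such a parameter can be written down directly. Once $p_1,\ldots,p_k$ are chosen, take a sample size at which $F_1,\ldots,F_k$ have very likely all appeared. Only finitely many samples of that size display no other feature, so on these samples the estimator avoids an interval $(0,t_k)$. Now make the total probability of the remaining features so small that they very likely stay unseen, and the missing mass lies in $(0,t_k/2]$. The construction along a subsequence, and the event that the observed labels form exactly an initial segment, both come from \citet{Mos19}, whose argument is the closest to ours. Adapting a rapidly changing sequence to a given procedure is the classical gliding hump method; for a statistical construction in a similar spirit see \citet{Dev82}. Our contribution is the use of the empty interval $(0,t_k)$. It removes the need to compare or average over different parameters, and with it the coupling, the prior, the posterior and the anti-concentration bound.

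Section \ref{sec:main} states and proves the impossibility theorem for the Bernoulli product model. Section \ref{sec:extensions}, which is not needed for that proof, carries it over to related estimation problems.

\section{Impossibility of universally consistent estimation of the missing mass}\label{sec:main}

We work in the setting of \citet{Aye19}. Features are labeled by distinct points of $[0,1]$, and the parameter space is
\[
\Pcr:=\Big\{p=\sum_{j\geq1}p_j\delta_{F_j}:\ F_j\in[0,1]\text{ distinct},\ p_j\in[0,1],\ \sum_{j\geq1}p_j<+\infty\Big\}.
\]
We write $\P_p$ for the law of the observations under $p\in\Pcr$. By summability, each $Y_i$ is almost surely a finite set. Hence $M_n>0$ almost surely if all the $p_j$ are positive, as they will be below. An estimator is a sequence of real-valued measurable functions $\hat T_n=\hat T_n(\mathbf{Y}_n)$, which may depend on the labels of the observed features. It is universally consistent if $\hat T_n/M_n\to1$ in $\P_p$-probability for every $p\in\Pcr$.

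\begin{theorem}\label{thm:main}
For every estimator $\hat T_n$ there exist $p\in\Pcr$, with all $p_j>0$, and sample sizes $n_1<n_2<\cdots$ such that, for every $k\geq1$,
\begin{equation}\label{eq:main}
\P_p\left(\left|\frac{\hat T_{n_k}}{M_{n_k}}-1\right|\geq1\right)\geq1-ke^{-k}-2^{-k}.
\end{equation}
In particular, for this $p$ and every $\varepsilon\in(0,1]$,
\begin{equation}\label{eq:limsup}
\limsup_{n\to+\infty}\P_p\left(\left|\frac{\hat T_n}{M_n}-1\right|\geq\varepsilon\right)=1,
\end{equation}
and no estimator is universally consistent.
\end{theorem}

Theorem 2.1 of \citet{Aye19} asserts that, for some $p$ and all $\varepsilon\in(0,1/6)$, the left-hand side of \eqref{eq:limsup} exceeds a positive constant $C$. It therefore follows from Theorem \ref{thm:main}, with any $C\in(0,1)$. The range $\varepsilon\leq1$ cannot be enlarged, since the estimator $\hat T_n=0$ has loss exactly $1$.

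\subsection{Proof of Theorem \ref{thm:main}}

Fix any distinct labels $(F_j)_{j\geq1}$ and set $p_1:=1/2$. Given $p_k>0$, let $n_k:=\lceil k/p_k\rceil$. There are only finitely many samples of size $n_k$ that display no feature outside $\{F_1,\ldots,F_k\}$. We can therefore choose $t_k\in(0,1]$ such that
\begin{equation}\label{eq:gap}
\hat T_{n_k}\text{ takes no value in }(0,t_k)\text{ on these samples.}
\end{equation}
This choice involves only $k$ and the function $\hat T_{n_k}$, and not the probabilities still to be defined. Set
\[
p_{k+1}:=\frac{t_k}{2^{k+1}n_k}.
\]
Then $p_{k+1}\leq1/(2n_k)\leq p_k/2$. Thus $n_{k+1}>n_k$, the recursion defines an element $p\in\Pcr$, and its tails satisfy
\begin{equation}\label{eq:tail}
0<R_k:=\sum_{j>k}p_j\leq2p_{k+1}=\frac{t_k}{2^kn_k}.
\end{equation}

Let $A_k$ be the event that the features displayed in $\mathbf{Y}_{n_k}$ are exactly $F_1,\ldots,F_k$. By the union bound,
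\begin{equation}\label{eq:union}
\P_p(A_k^c)\leq\sum_{j\leq k}(1-p_j)^{n_k}+\sum_{j>k}n_kp_j\leq ke^{-n_kp_k}+n_kR_k\leq ke^{-k}+2^{-k}.
\end{equation}
On $A_k$ we have $M_{n_k}=R_k\in(0,t_k/2]$ by \eqref{eq:tail}, while $\hat T_{n_k}\leq0$ or $\hat T_{n_k}\geq t_k$ by \eqref{eq:gap}. So on $A_k$ the ratio $\hat T_{n_k}/M_{n_k}$ is at most $0$ or at least $2$. This proves \eqref{eq:main}, and letting $k\to+\infty$ gives \eqref{eq:limsup}. \qed

\section{Extensions to species sampling models and randomized estimators}\label{sec:extensions}

The proof above does not use independence between features, and it uses the value of the missing mass only through the inequalities $0<M_{n_k}\leq R_k$ on $A_k$. This allows us to change both the model and the quantity to be estimated. In the species sampling model $\sum_{j\geq1}p_j=1$, and the $Y_i$ are independent, with $Y_i=\{F_j\}$ with probability $p_j$. In either model, the missing mass of order $r\geq1$ is
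\[
M_n^{(r)}:=\sum_{j\geq1}p_j^r\ind{X_{n,j}=0}.
\]

\begin{proposition}\label{prop:species}
For every $r\geq1$, Theorem \ref{thm:main} holds with $M_n^{(r)}$ in place of $M_n$, both in the Bernoulli product model and in the species sampling model.
\end{proposition}

\begin{proof}
Construct $n_k$, $t_k$ and $p_k$ as before, using in \eqref{eq:gap} the samples of the model under consideration. For species sampling, once the recursion is complete, replace $p_1=1/2$ by $1-R_1\geq1/2$, so that the masses sum to one. This changes none of the $R_k$ and cannot increase $(1-p_1)^{n_k}$. In both models $X_{n,j}$ is Binomial with parameters $(n,p_j)$, so $\P_p(A_k^c)\leq ke^{-k}+2^{-k}$ as in \eqref{eq:union}. On $A_k$ we have $0<M_{n_k}^{(r)}\leq R_k\leq t_k/2$, and \eqref{eq:gap} again shows that the loss is at least $1$.
\end{proof}

Proposition \ref{prop:species} recovers the impossibility of distribution-free learning established by \citet{Mos19}. It also gives Theorem 2 of \citet{Fav23}, and shows that the supremum over distributions in that theorem is attained. The earlier proofs do supply some further information. The sample sizes and the geometric decay in \citet{Mos19}, and the priors in the Bayesian proofs, are fixed independently of the estimator. Here the growth of $n_k$ and the decay of $p_k$ depend on it.

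A randomized estimator has the form $\hat T_n(\mathbf{Y}_n,U)$, where $U$ is independent of the observations and has a law that does not depend on $p$. Such an estimator may take infinitely many values on a single sample, but it is enough that the interval $(0,t_k)$ has small probability.

\begin{proposition}\label{prop:randomized}
Theorem \ref{thm:main} and Proposition \ref{prop:species} hold for randomized estimators, with $1-ke^{-k}-2^{1-k}$ on the right-hand side of \eqref{eq:main}.
\end{proposition}

\begin{proof}
For each fixed sample $\mathbf{y}$, the events $\{0<\hat T_{n_k}(\mathbf{y},U)<t\}$ decrease to the empty set as $t\downarrow0$. In place of \eqref{eq:gap}, choose $t_k\in(0,1]$ so that
\[
\P\big(0<\hat T_{n_k}(\mathbf{y},U)<t_k\big)\leq2^{-k}
\]
for each of the finitely many samples $\mathbf{y}$ considered there. Leave the rest of the construction unchanged. By independence of $U$ and the sample, the event $A_k\cap\{0<\hat T_{n_k}<t_k\}$ has probability at most $2^{-k}$. On the remainder of $A_k$ the loss is at least $1$, as before.
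\end{proof}

\end{document}
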